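Claude

*Autonomous unpublished manuscript*

# A SHORT CONVERGENCE PROOF FOR AN INTERIOR POINT METHOD BASED ON RANK-ONE UPDATES

ABSTRACT

We give a short proof that the rank-one interior point method of Sturm and Zhang solves a linear program with $m$ equations, $n$ variables and input length $L$ in $O(mn^{2.5}L)$ operations. The assumptions are the usual ones: full row rank, and an interior starting pair with potential $O(\sqrt nL)$. The proof splits a unit vector into its primal and dual projections. A step along these projections changes only one ratio $x_j/s_j$, so the effect of a rank-one update on the iterates never has to be calculated. The reduction of the potential then follows as in greedy coordinate descent.

**Key words:** linear programming, interior point method, potential function, coordinate descent.

## 1. Introduction

Rank-one updates have been part of the interior point methodology since Karmarkar [5], who used them to lower the average cost of an iteration. Gonzaga [3] and Vaidya [12] combined them with path following, and reached a total of $O(n^3L)$ operations. Mizuno [7] attained the same total with at most $O(n^2)$ operations in every iteration; see also Bosch [1]. All these methods compute their projections from an approximate scaling vector.

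Sturm and Zhang [9] showed that the approximation can be avoided. Their method keeps the exact scaling $d_i=\sqrt{x_i/s_i}$ and changes one of its components per iteration. Their main theorem states that, from a standard starting point, the method needs $O(mn^{2.5}L)$ operations. The longest part of their proof determines how the iterates depend on one component of $d$. They apply the Sherman–Morrison formula to the normal equations, compute the new $y$, $s$ and $x$ in turn as rational functions of the step size, and find a change of parameter that turns the resulting curve into a line. We know of no later simplification.

The proof in this paper starts from the line. Write the $j$-th unit vector as $e_j=p+q$, where $p$ is a scaled primal direction and $q$ is a scaled dual direction. The scaled iterates are both equal to one vector $v$. If we move them to $v+\theta p$ and $v-\theta q$, then they differ by $\theta e_j$, and so only the $j$-th ratio has changed. This observation replaces the whole calculation. The estimates become shorter as well. If $r_j$ is the slope of the potential along the $j$-th line, then one step size formula gives a reduction of at least $r_j^2/(4\|r\|^2)$ for every $j$, and the largest of these $n$ numbers is at least $1/(4n)$.

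The algorithm, the line itself and the inequality of Lemma 5.1 are due to Sturm and Zhang. We prove all that we use of them. The plan of comparing a quadratic bound on the potential with a lower bound on its gradient goes back to Kojima, Mizuno and Yoshise [6] and Ye [13]. The last step is the standard estimate for the Gauss–Southwell rule, see e.g. [8]. We quote only the usual rounding procedure and, for counting operations, the Sherman–Morrison formula.

Section 2 fixes the notation and the assumptions. The change of a single component is treated in Section 3, and the algorithm is recalled in Section 4. Section 5 proves the complexity bound, and Section 6 contains a by-product of the proof.

## 2. Problem and assumptions

The problems to be solved are

$$(P)\quad \min\{c^{\mathrm T}x \mid Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\}.$$

Here $A$ is an $m\times n$ matrix of rank $m$, with $n\ge2$, and both problems have interior feasible solutions. The data are integers of total bit length $L$, so that $L\ge n$. Arithmetic operations, comparisons and square roots have unit cost. We write $e$ for the all-one vector, and $D$ and $V$ for the diagonal matrices formed from vectors $d$ and $v$.

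For $d>0$, consider the linear system

$$Ax=b,\qquad A^{\mathrm T}y+s=c,\qquad x=D^2s. \tag{1}$$

Eliminating $x$ and $s$ leaves

$$AD^2A^{\mathrm T}y=AD^2c-b, \tag{2}$$

so (1) has exactly one solution $(x_d,y_d,s_d)$. Put

$$v_d:=D^{-1}x_d=Ds_d.$$

Then $(x_d,s_d)$ is an interior feasible pair precisely when $v_d>0$. We omit the subscript $d$ when it is clear. The matrices

$$Q:=DA^{\mathrm T}(AD^2A^{\mathrm T})^{-1}AD,\qquad P:=I-Q$$

are the orthogonal projections onto the image of $DA^{\mathrm T}$ and the kernel of $AD$.

Exact solutions are obtained by the standard rounding procedure, see [4, 6]: *there is an absolute constant $\kappa$ such that, from feasible solutions with $x^{\mathrm T}s\le2^{-\kappa L}$, optimal solutions of (P) and (D) can be computed in $O(n^3)$ operations.*

## 3. Changing a single component

Let $d>0$ be such that $v>0$, and fix an index $j$. Set $p:=Pe_j$ and $q:=Qe_j$, so that

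$$p+q=e_j,\qquad p^{\mathrm T}q=0,\qquad \|p\|^2+\|q\|^2=1.$$

For real $\theta$, define

$$x(\theta):=D(v+\theta p),\qquad s(\theta):=D^{-1}(v-\theta q).$$

**Lemma 3.1.** *If $x(\theta)>0$ and $s(\theta)>0$, then $(x(\theta),s(\theta))=(x_{d'},s_{d'})$ for a vector $d'>0$ that differs from $d$ at most in component $j$.*

**Proof:**

The pair is feasible, because $ADp=0$ and $D^{-1}q$ lies in the image of $A^{\mathrm T}$. Hence it solves (1) for the scaling $d'_i:=\sqrt{x_i(\theta)/s_i(\theta)}$. The vectors $v+\theta p$ and $v-\theta q$ differ by $\theta e_j$, so $d'_i=d_i$ for $i\ne j$.

□

## 4. The potential reduction algorithm

Progress is measured by the potential function of Tanabe [10] and Todd and Ye [11],

$$\phi(x,s):=(n+l)\log(x^{\mathrm T}s)-\sum_{i=1}^n\log(x_is_i)-n\log n\qquad(x>0,\ s>0),$$

with $l:=\sqrt{2n}$. The arithmetic-geometric mean inequality gives $\sum_i\log(x_is_i)\le n\log(x^{\mathrm T}s/n)$, that is,

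$$l\log(x^{\mathrm T}s)\le\phi(x,s). \tag{3}$$

The index to be updated is read from the vector

$$r:=(P-Q)\Big(\frac{n+l}{\|v\|^2}\,v-V^{-1}e\Big). \tag{4}$$

**Algorithm 1** (Sturm and Zhang [9]). *The input is $A,b,c$ and a vector $d^0>0$ with $v_{d^0}>0$.*

**Step 0** *Set $d=d^0$.*

**Step 1** *If $x_d^{\mathrm T}s_d\le2^{-\kappa L}$, round to an optimal pair and stop.*

**Step 2** *Compute $r$ from (4), and select an index $j$ for which $|r_j|$ is largest.*

**Step 3** *Change the $j$-th component of $d$ to obtain $d'>0$ with $v_{d'}>0$ and*

$$\phi(x_{d'},s_{d'})<\phi(x_d,s_d)-\frac1{6(n+2)}.$$

**Step 4** *Replace $d$ by $d'$ and go to Step 1.*

In [9] the new component is written as $d'_j=\sqrt{1+t}\,d_j$ with $t=\alpha/(1-\alpha q_j)$, and Step 3 is phrased as a choice of $\alpha$. The step of Lemma 3.1 corresponds to $\alpha=\theta/v_j$.

As is customary for potential reduction methods, we assume that

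$$\phi^0:=\phi(x_{d^0},s_{d^0})=O(\sqrt nL). \tag{5}$$

This is the standard initialization of [6, 13], on which the iteration count in [9, Lemma 4.1] also rests.

## 5. Convergence analysis

We need two bounds on the logarithm: $\log(1+a)\le a$ for $a>-1$, and

$$\log(1+a)\ge a-a^2\quad\text{for } a\ge-\tfrac12.$$

The second holds because the difference of the two sides vanishes at $0$, and its derivative $a(1+2a)/(1+a)$ has the sign of $a$.

Let $h\in\Re^{2n}$ be the vector with components $p_i/v_i$ and $-q_i/v_i$, for $i=1,\dots,n$. A step $\theta$ multiplies the $2n$ components of $(x,s)$ by the factors $1+\theta h_i$. Since $p^{\mathrm T}q=0$, it changes the duality gap from $\|v\|^2$ to $\|v\|^2+\theta v^{\mathrm T}(p-q)$. Therefore, if $|\theta|\,\|h\|\le\frac12$, then $x(\theta)$ and $s(\theta)$ are positive and

$$\begin{aligned}
\phi(x(\theta),s(\theta))-\phi(x,s)
&=(n+l)\log\Big(1+\theta\,\frac{v^{\mathrm T}(p-q)}{\|v\|^2}\Big)-\sum_{i=1}^{2n}\log(1+\theta h_i)\\
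&\le\theta\Big(\frac{n+l}{\|v\|^2}\,v-V^{-1}e\Big)^{\mathrm T}(p-q)+\theta^2\|h\|^2\\
&=\theta r_j+\theta^2\|h\|^2.
\end{aligned}\tag{6}$$

It remains to compare $h$ with $r$.

**Lemma 5.1.** *For every $i$ we have $1/v_i\le\|r\|$. Consequently, $\|h\|\le\|r\|$.*

**Proof:**

The reflection $P-Q$ preserves norms. Expanding the square in (4), with $v^{\mathrm T}V^{-1}e=n$, we get

$$\|r\|^2=\sum_{k=1}^n\frac1{v_k^2}-\frac{n^2-l^2}{\|v\|^2}. \tag{7}$$

By the Cauchy–Schwarz inequality,

$$\|v\|^2\sum_{k\ne i}\frac1{v_k^2}\ \ge\ (n-1)^2\ >\ n^2-l^2.$$

So the terms with $k\neq i$ in (7) outweigh the negative term, and $\|r\|^2\ge1/v_i^2$. It follows that $\|h\|^2\le\|r\|^2(\|p\|^2+\|q\|^2)=\|r\|^2$.

□

**Lemma 5.2.** *For any index $j$, the step $\theta=-r_j/(2\|r\|^2)$ yields a positive pair with*

$$\phi(x(\theta),s(\theta))\le\phi(x,s)-\frac{r_j^2}{4\|r\|^2}.$$

**Proof:**

By Lemma 5.1 we have $r\neq0$ and $|\theta|\,\|h\|\le|r_j|/(2\|r\|)\le\frac12$. Thus (6) applies, and its right-hand side is at most $\theta r_j+\theta^2\|r\|^2=-r_j^2/(4\|r\|^2)$.

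□

We can now prove the main theorem of [9].

**Theorem 5.1.** *Under the assumptions of Section 2 and the starting condition (5), Algorithm 1 solves (P) and (D) in $O(n^{1.5}L)$ iterations and $O(mn^{2.5}L)$ operations. Step 3 may be carried out with the step of Lemma 5.2, or in any other way that takes $O(mn)$ operations.*

**Proof:**

The index of Step 2 satisfies $r_j^2\ge\|r\|^2/n$. By Lemmas 3.1 and 5.2, an explicit change of $d_j$ then reduces $\phi$ by at least

$$\frac1{4n}>\frac1{6(n+2)},$$

so Step 3 can always be carried out. After $k$ iterations, (3) gives

$$\sqrt{2n}\,\log(x^{\mathrm T}s)\le\phi^0-\frac k{6(n+2)}.$$

Hence the algorithm stops once $k\ge6(n+2)(\phi^0+\sqrt{2n}\,\kappa L\log2)$. By (5), this bound is $O(n^{1.5}L)$.

To count operations, store $H:=(AD^2A^{\mathrm T})^{-1}$. By (1), (2) and the definition of $Q$, the vectors $v$, $r$, $p$ and $q$ are obtained from a fixed number of matrix-vector products with $A$, $A^{\mathrm T}$, $H$ and diagonal matrices. This takes $O(mn)$ operations. A change of $d_j$ adds $\tau aa^{\mathrm T}$ to $AD^2A^{\mathrm T}$, where $a=Ae_j$ and $\tau=(d_j')^2-d_j^2$. The new matrix is again nonsingular, and by the Sherman–Morrison formula its inverse is

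$$H-\frac{\tau}{1+\tau a^{\mathrm T}Ha}\,(Ha)(Ha)^{\mathrm T},$$

which takes $O(m^2)$ operations. Each iteration therefore costs $O(mn)$. The first inverse and the final rounding cost $O(n^3)$, which is within the stated total because $L\ge n$.

□

## 6. Concluding Remarks

The explicit step above guarantees a reduction of $1/(4n)$, and the one in [9] guarantees $1/(3(n+2))$. The latter is larger for $n>6$. Both pass the test in Step 3, so the difference does not affect the theorem.

Sturm and Zhang observed that their method appears to reduce the potential more slowly than Mizuno's. Relations (3), (6) and (7) hold for every $l>0$, and they show that a variant of the method closes this gap. Take $l=n$, so that the negative term in (7) vanishes, and write $h^j$ for the vector $h$ belonging to the index $j$. Then

$$\sum_{j=1}^n\|h^j\|^2=\operatorname{trace}\big(V^{-1}(P^2+Q^2)V^{-1}\big)=\sum_{i=1}^n\frac1{v_i^2}=\sum_{j=1}^nr_j^2.$$

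An index maximizing $|r_j|/\|h^j\|$ therefore has $|r_j|\ge\|h^j\|>0$. This choice is the analogue of the steepest-edge rule [2] and of the Gauss–Southwell–Lipschitz rule [8]. By (6), the step $\theta=-\operatorname{sign}(r_j)/(2\|h^j\|)$ reduces the potential by at least $1/4$. If the initial potential, taken with $l=n$, is $O(nL)$, then (3) shows that $O(nL)$ iterations suffice. The matrix $A^{\mathrm T}HA$ changes by a rank-one term in each iteration, so $Q=DA^{\mathrm T}HAD$ and all the norms $\|h^j\|$ can be maintained in $O(n^2)$ operations per iteration. This variant thus matches the $O(n^3L)$ bound of [7], while still using the exact scaling and changing one component at a time.
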